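# Skew-Fit Converges Geometrically with Imperfect Goal-Reaching Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Skew-Fit (Pong et al., 2020) learns a uniform goal distribution by reweighting reached states with a power $-\beta$ of the current goal density. Its convergence theorem has no rate, uses infinitely many samples, and, unless the policy is perfect, assumes that every iteration raises entropy. We derive convergence from properties of the policy instead. For every symmetric positive semidefinite goal-reaching kernel, such as reflected Gaussian noise, and every $\beta\in(0,1)$, Skew-Fit converges globally at a geometric rate of order $\beta(1-\beta)$. This rate does not depend on the state space or on the kernel's spectral gap. Its order is optimal, and an arbitrarily small negative eigenvalue can destroy global convergence. For changing policies that preserve the uniform distribution and reach their goal with probability at least $s$, we determine exactly which exponents guarantee convergence, and we find the exact contraction factor. Finally, we give a finite-sample guarantee that starts from one known state and needs only local exploration noise.

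## 1 Introduction

An agent that chooses its own goals can practice without a task reward. To prepare for arbitrary requests, it should spread those goals uniformly over the valid states, a set that it does not know in advance. Skew-Fit (Pong et al., 2020) attempts this with a simple loop. It commands goals from a generative model, weights each reached state by a negative power of the model's density, and refits the model.

The weights come from the distribution of *commanded* goals, but they are applied to *reached* states. When the policy is imperfect, these distributions differ and the correction can overshoot. For which policies does the loop still converge, and how quickly?

Pong et al. give three results. Their Lemma 3.1 proves convergence for any update that strictly increases the entropy of nonuniform distributions and is continuous in the pseudometric $|\mathcal H(p)-\mathcal H(q)|$. Their Lemma 3.2 shows that, under a covariance condition, one step increases entropy if the exponent is close enough to zero. How close depends on the current distribution. Their Appendix A.3 treats the perfect policy. These results give no rate, and they do not establish convergence at a fixed exponent for a specified imperfect policy. Braun et al. (2026) obtain a geometric rate for a related sampler, under assumptions that reduce its update to the perfect-policy case.

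This paper has three results. First, we prove global geometric convergence of the unmodified update for all positive semidefinite policies, with no continuity, covariance or full-support assumption on the policy (Theorem 3.1). Second, we find the exact relation between success rate and exponent that guarantees convergence while the policy changes (Theorem 4.1). Third, we prove a finite-sample bound in which the state set must be discovered (Theorem 4.3).

## 2 Problem Formulation

We use the model of Pong et al., which summarizes a policy by the law of the reached state $\mathbf S$ given the goal $\mathbf G$.

### 2.1 Reaching Goals: Balanced Policies

Let $U$ be the uniform distribution on the set $\mathcal S$ of valid states. Densities, integrals and the inner product $\langle\cdot,\cdot\rangle$ are taken with respect to $U$. Suprema and infima are essential ones.

Call a policy **balanced** if uniform goals produce uniform states. It then maps a goal density $q$ to the state density $Kq$, where
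$$Kf(x)=\mathbb E[f(\mathbf G)\mid \mathbf S=x],\qquad \mathbf G\sim U .$$
The operator $K$ preserves nonnegativity and integrals, and $K1=1$.

Pong et al. assume that the reached states have at least the entropy of the goals. Imposed on all goal distributions, that assumption is equivalent to balance. In one direction, apply it to $U$. In the other, use Jensen's inequality.

We study two classes of balanced policies.

**Positive semidefinite (PSD) policies.** Here $K$ is self-adjoint and $\langle f,Kf\rangle\ge0$ for all $f\in L^2(U)$. Gaussian noise on a torus is an example, as is Brownian noise reflected at the walls of a domain. Another is a policy that identifies goals only through a stochastic encoder: it encodes $\mathbf G$ as $\mathbf Z$ and reaches a draw from the posterior of a uniform state given $\mathbf Z$. In that case $\langle f,Kf\rangle=\mathbb E\big[\mathbb E[f(\mathbf G)\mid\mathbf Z]^2\big]$, as for two-block Gibbs samplers (Liu et al., 1994). A PSD policy may never reach its goal exactly.

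**Policies with success rate $s$.** Here $Kf\ge sf$ for all $f\ge0$. This holds if every goal is reached with probability at least $s$. No symmetry is required.

### 2.2 Setting Goals: Distance from Uniformity

We measure a density $q$ by its entropy gap and by its range:
$$D(q)=\mathcal H(U)-\mathcal H(q)=\int q\log q,\qquad \rho(q)=\frac{\sup q}{\inf q}.$$
Since $\inf q\le1$,
$$D(q)\le \operatorname{Var}_U(q)\le \tfrac14(\rho(q)-1)^2. \tag{1}$$
Convergence means $D(q_t)\to0$. Except in the finite-sample setting of Theorem 4.3, we assume $\rho_0:=\rho(q_0)<\infty$.

## 3 Skew-Fit: Convergence with a Noisy Policy

### 3.1 Skew-Fit Algorithm

Write $\beta=-\alpha>0$, where $\alpha$ is the exponent of Pong et al. With infinitely many samples and exact fitting, their algorithm is
$$q_{t+1}\ \propto\ q_t^{-\beta}\,Kq_t . \tag{2}$$
We also allow a multiplicative error $\xi_t>0$, which may depend arbitrarily on the past:
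$$q_{t+1}\ \propto\ \xi_t\,q_t^{-\beta}\,Kq_t,\qquad \rho(\xi_t)\le e^{\tau}. \tag{3}$$
The error can represent sampling noise or imperfect fitting. It also covers policies whose kernels are within a factor $e^{\pm\tau/2}$ of $K$, even if they are neither balanced nor symmetric. Taking $\tau=0$ recovers (2).

### 3.2 Convergence Analysis

Lemma 3.1 of Pong et al. does not apply to (2) in general. Its continuity hypothesis forces inputs of equal entropy to have outputs of equal entropy. This fails already for $K=I$ and $\beta<1$: the uniform distribution on half of $\mathcal S$ is fixed, while a density of the same entropy that is nonconstant on its support gains entropy. Our main result uses a different argument.

**Theorem 3.1.** *Let $K$ be a PSD policy, let $0<\beta<1$, and put $\kappa=\beta(1-\beta)/24$. If (3) holds with $\tau\le\kappa/4$, then for all $t\ge0$,*
$$D(Kq_t)\le B_t,\qquad D(q_{t+1})\le\frac{B_t}{1-\beta},\qquad\text{where}\quad B_t=2\rho_0^2(1-\kappa)^{\lfloor t/2\rfloor}+\frac{6\tau}{\kappa}.$$
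*In particular, the exact update (2) has entropy gap at most $\varepsilon\le1/2$ after*
$$O\Big(\frac1{\beta(1-\beta)}\log\frac{\rho_0}{(1-\beta)\varepsilon}\Big)$$
*iterations, with an absolute implied constant.*

*Proof.* See Appendix A.1. ∎

Apart from the initial range $\rho_0$, the bound involves no feature of the environment. It is the same for tiny and large noise, for narrow doorways, and for disconnected state sets.

The proof does not show that entropy rises at each step. It tracks the energy $\langle u,Ku\rangle$ of an unnormalized version $u$ of the goal density. At the right initial scale, the weights satisfy an operator inequality that the update preserves. That inequality forces the energy down to its minimum.

At $\beta=1$, convergence can fail for PSD policies (Section 6). On a finite set, strict definiteness restores it.

**Proposition 3.2.** *If $\mathcal S$ is finite and the PSD policy $K$ is nonsingular, then (2) converges for $\beta=1$.*

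*Proof.* See Appendix A.1. ∎

## 4 Skew-Fit While the Policy Is Being Trained

During training, iteration $t$ uses its own policy $K_t$, which need not be symmetric. We allow $K_t$ to depend arbitrarily on earlier iterations.

**Theorem 4.1.** *Fix $s\in(0,1)$ and $\beta>0$. The update $q_{t+1}\propto q_t^{-\beta}K_tq_t$ converges for every state space, every $q_0$, and every sequence of balanced policies with success rate $s$ if and only if*
$$\beta\le\min\{1,2s\}\quad\text{and}\quad(\beta,s)\ne(1,\tfrac12).$$
*Whenever $\beta\le\min\{1,2s\}$,*
$$\rho(q_{t+1})-1\le\theta\,(\rho(q_t)-1),\qquad \theta=\max\{1-\beta,\ 1+\beta-2s\}, \tag{4}$$
*and no smaller factor is valid. Hence $D(q_t)\le\frac14(\rho_0-1)^2\theta^{2t}$.*

*Proof.* See Appendix A.2. ∎

The best worst-case factor is obtained by matching the exponent to the success rate, $\beta=s$. The choice $\alpha=-1$ is guaranteed to work exactly when $s>1/2$.

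A success rate can also be supplied by the usual device of making a Markov chain lazy. With probability $s$, record the commanded goal in place of the reached state. This replaces $K_t$ by $sI+(1-s)K_t$, so Theorem 4.1 gives a guarantee under the entropy assumption alone.

**Corollary 4.2.** *For any sequence of balanced policies, the update $q_{t+1}\propto q_t^{-1/2}(q_t+K_tq_t)$ satisfies $D(q_t)\le(\rho_0-1)^2\,4^{-t-1}$.*

**Finite samples and an unknown state set.** Now let $\mathcal S$ have $n\ge2$ states, and write distributions as probability vectors. This includes a union of $n$ equal-volume cells with a histogram as the generative model. Success then means ending in the goal's cell. The agent knows one state $x_0$. As in the implementation of Pong et al., it keeps the density used for weighting away from zero. Here it does so with a floor $\lambda>0$.

**Algorithm 1.** Start with $q_0=\delta_{x_0}$. For $t=0,1,\dots$:

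1. Draw $N$ independent goals from $q_t$ and run $K_t$ independently on each.
2. Let $\hat p_t$ be the empirical distribution of the reached states.
3. Set $q_{t+1}(y)\propto\hat p_t(y)\max\{q_t(y),\lambda\}^{-\beta}$.

We replace the full-support assumption of Pong et al. by a local one. Suppose there is an unknown directed graph on $\mathcal S$ in which every state is within $d$ steps of $x_0$. Suppose also that, for every edge $x\to y$ and every $t$, commanding $x$ reaches $y$ with probability at least $\eta\in(0,1/2]$.

**Theorem 4.3.** *Let $0<\beta\le1$ and $1/2<s<1$. Let every $K_t$ be balanced, have success rate $s$, and satisfy the local assumption. Suppose $(n\lambda)^\beta\le s-\frac12$. There is a constant $C=C(s,\beta)$ such that, for $\varepsilon,\delta\in(0,1)$, $T\ge1$ and*
$$N\ge\frac C\lambda\Big(\frac1\eta+\frac1\varepsilon\Big)\log\frac{4nT}{\delta},$$
*with probability at least $1-\delta$, Algorithm 1 satisfies $\rho(q_t)\le1+2\sqrt\varepsilon$ and $D(q_t)\le\varepsilon$ for all $t$ with*
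$$C\Big(d\log\frac1\eta+\log\frac1{\lambda\varepsilon}\Big)\le t\le T .$$

*Proof.* See Appendix A.3. ∎

Choosing $\lambda$ requires only an upper bound on $n$. If that bound is tight up to a constant, the batch size is $\tilde O(n/\eta+n/\varepsilon)$. Linear dependence on the graph radius is necessary: if the policy errs only along edges, the support of $q_t$ advances at most one edge per iteration.

## 5 Related Work

Several methods select goals in regions of low density, including Skew-Fit and the entropy-gain rule of Pitis et al. (2020). Other work maximizes state entropy with guarantees by planning against intrinsic rewards (Hazan et al., 2019; Tiapkin et al., 2023). Those guarantees include the cost of learning to control the environment, but they concern different algorithms. We follow Pong et al. in treating the goal-reaching policy as given.

Reweighting followed by perturbation also appears in sampling (Rhee et al., 2017; Bianchi et al., 2024). The closest result we know is that of Braun et al. (2026). They assume infinitely many particles, consistent density estimates, and complete mixing within each component of a manifold. Their update on components is then (2) with $K=I$, and they prove the rate $(1-\beta)^{2t}$. Theorem 4.1 gives this rate for all changing balanced kernels with $s\ge\beta$, and Theorem 3.1 needs neither mixing nor exact successes.

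Lindsey et al. (2021) study a related continuous-time flow with a known target. Their asymptotic rate is independent of the spectral gap, while their global rate depends on the kernel and the starting point. The rate in Theorem 3.1 is both global and independent of the kernel.

Hilbert's projective metric, here $\log\rho$, is a standard tool for such iterations. The argument of Lehmann et al. (2020) for overrelaxed Sinkhorn scaling, transferred to (2), gives convergence when $\beta+\Lambda<1$, where $\Lambda$ is the Birkhoff contraction coefficient of $K$. For accurate or local policies $\Lambda$ is close or equal to one, so this leaves little or no range of $\beta$. The threshold $s=1/2$ at $\beta=1$ has a scalar precursor in the recursion $x_{k+1}=A+x_{k-1}/x_k$, whose stability threshold is $A=1$ (Amleh et al., 1999).

The first inequality in the proof of Lemma A.1 is the classical Schur test. Lee and Seung (2001) use it to prove descent of multiplicative updates. Growing a set of reliably reached states, as in Appendix A.3, is a familiar idea in exploration (Lim and Auer, 2012).

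## 6 Examples

We use exact examples to answer three questions. **(1)** Can the rate or the exponent range of Theorem 3.1 be improved? **(2)** Can semidefiniteness be relaxed to a small negative eigenvalue? **(3)** Does skewing provably speed up exploration?

**Rate and exponent range.** Take a nonuniform $q_0$ on two states. For $K=I$ we get $q_t\propto q_0^{(1-\beta)^t}$. For the PSD policy $\Pi f=\int f$ we get $q_t\propto q_0^{(-\beta)^t}$, which does not converge for any $\beta\ge1$. For $\beta<1$, the two entropy gaps have orders $(1-\beta)^{2t}$ and $\beta^{2t}$. A bound $O(e^{-ct})$ for all PSD policies therefore requires
$$c\le2\min\Big\{\log\frac1\beta,\ \log\frac1{1-\beta}\Big\}\le8\beta(1-\beta).$$
So Theorem 3.1 has the exact range of exponents, and the optimal rate up to an absolute constant.

**Negative eigenvalues.** Balance, symmetry, full support and very fast mixing together do not ensure convergence.

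**Proposition 6.1.** *For every $\beta\in(0,1)$ and $\nu_0>0$, there is a symmetric balanced policy on a finite set for which (2) has an orbit of period two. All its transition probabilities are positive, and all its eigenvalues on mean-zero functions lie in $[-\nu_0,\nu_0]$.*

*Proof.* See Appendix A.4. ∎

**Speed of exploration.** On a cycle of $n\ge10$ states, let the policy reach its goal with probability $2/3$ and each neighbor with probability $1/6$. For fixed $\beta\in(0,1]$, Theorem 4.3 gives gap $\varepsilon$ in $O(n+\log(1/\varepsilon))$ iterations.

Without skewing, $\mathbb Eq_t=K^tq_0$ is the law of a random walk with step variance $1/3$. For $t\le n^2/100$, Chebyshev's inequality puts mass at least $0.94$ within distance $n/4$ of $x_0$. That set has uniform mass at most $0.6$. Convexity and Pinsker's inequality give $\mathbb ED(q_t)\ge1/5$ for every batch size. Skewing thus reduces the number of iterations from at least quadratic to linear.

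## 7 Conclusion

Skew-Fit converges geometrically for every PSD policy and every $\alpha\in(-1,0)$, at a rate that depends only on $\alpha$. For changing balanced policies, the success rate determines exactly which exponents are safe. With success rate above one half, finitely many samples suffice to discover and evenly cover a finite state set.

These results assume the stated properties of the policy and the density model. They do not show that a particular RL algorithm or variational autoencoder has those properties. We also leave open the endpoint $\alpha=-1$ for injective PSD kernels on continuous spaces.

## A Proofs

### A.1 Proofs of Theorem 3.1 and Proposition 3.2

In this subsection, *positive* means bounded and bounded away from zero. Define
$$\Phi(u)=u^{-\beta}Ku,\qquad \|f\|_K^2=\langle f,Kf\rangle,\qquad E(u)=\|u\|_K^2 .$$
Because $K$ is PSD, the form $\langle f,Kg\rangle$ satisfies the Cauchy–Schwarz inequality. Call a positive function $w$ **admissible** if
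$$\int w\,(Kf)^2\le\|f\|_K^2\qquad\text{for all }f\in L^2(U).$$
Convex combinations of admissible functions are admissible. So is any positive function below an admissible one. Taking $f=1$ shows that admissible functions satisfy $\int w\le1$.

**Lemma A.1.**

*(a) For positive $u$, the function $u/Ku$ is admissible. In particular, $1$ is admissible.*

*(b) If $w$ is admissible, then $\|wKf\|_K^2\le\int w(Kf)^2$.*

*Proof.* (a) Put $v=u/Ku$. Under uniform goals, $(\mathbf G,\mathbf S)$ is exchangeable because $K$ is self-adjoint. Taking expectations in
$$2g(\mathbf G)g(\mathbf S)\le g(\mathbf S)^2\frac{u(\mathbf G)}{u(\mathbf S)}+g(\mathbf G)^2\frac{u(\mathbf S)}{u(\mathbf G)}$$
gives $\|g\|_K^2\le\int g^2/v$. Choose $g=vKf$ and let $A=\int v(Kf)^2$. Then
$$A=\langle g,Kf\rangle\le\|g\|_K\|f\|_K\le A^{1/2}\|f\|_K .$$

(b) Let $g=wKf$. By Cauchy–Schwarz and admissibility,
$$\|g\|_K^2=\int w\,(Kf)(Kg)\le\Big(\int w(Kf)^2\Big)^{1/2}\|g\|_K .\qquad∎$$

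Let $\mathcal C$ be the set of positive $u$ such that $u^{-\beta}$ is admissible and $\int1/u\le1$. It contains $1$. If $u\in\mathcal C$, then every positive function above $u$ is in $\mathcal C$. For $u\in\mathcal C$, Jensen's inequality and admissibility of $1$ give
$$\int u\ge1,\qquad E(u)\ge\int(Ku)^2\ge\Big(\int u\Big)^2\ge1. \tag{5}$$

**Lemma A.2 (invariance and descent).** *Let $0<\beta\le1$ and $u\in\mathcal C$. Put $u'=\Phi(u)$ and $F=\int u^{-\beta}(Ku)^2$. Then $u'\in\mathcal C$, and*
$$E(u')\le F\le E(u),\qquad \|u'-u\|_K^2\le E(u)-F .$$

*Proof.* Write $p=Ku$, $w=u^{-\beta}$ and $v=u/p$, so that $u'=wp$. Then
$$(u')^{-\beta}=v^\beta w^{1-\beta}\le\beta v+(1-\beta)w. \tag{6}$$
Both $v$ and $w$ are admissible, so $(u')^{-\beta}$ is admissible.

Next, $1/u'=v^\beta(1/p)^{1-\beta}\le\beta v+(1-\beta)/p$. Jensen's inequality gives $1/p\le K(1/u)$. Hence $\int1/u'\le1$, and $u'\in\mathcal C$.

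Lemma A.1(b) gives $E(u')\le F$, and admissibility of $w$ gives $F\le E(u)$. Finally, $\langle u',Ku\rangle=F$, so
$$\|u'-u\|_K^2=E(u')-2F+E(u)\le E(u)-F .\qquad∎$$

**Lemma A.3 (two-step contraction).** *If $0<\beta<1$ and $u\in\mathcal C$, then*
$$E(\Phi^2u)-1\le\frac{E(u)-1}{1+3\kappa}.$$

*Proof.* For $i=0,1,2$, put
$$u_i=\Phi^iu,\qquad p_i=Ku_i,\qquad w_i=u_i^{-\beta},\qquad v_i=u_i/p_i,$$
$$E_i=E(u_i)=\int v_ip_i^2,\qquad F_i=\int w_ip_i^2,\qquad\Delta_i=E_i-F_i.$$
By Lemma A.2, $\Delta_i\ge0$ and $\Delta_0+\Delta_1\le E_0-E_2$. Define
$$X=p_1\sqrt{v_1},\qquad Y=p_1\sqrt{w_1},\qquad J=\int(X-Y)^2 .$$
Thus $\int X^2=E_1$ and $\int Y^2=F_1$. We first bound $J$ by the energy lost, comparing both $X$ and $Y$ with $p_1\sqrt{w_0}$. We then bound the remaining energy in terms of $J$.

*Step 1.* Since $v_1=w_0p_0/p_1$,
$$|X-p_1\sqrt{w_0}|=\sqrt{w_0}\,|\sqrt{p_0p_1}-p_1|\le\sqrt{w_0}\,|p_0-p_1| .$$
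Admissibility of $w_0$ and Lemma A.2 give
$$\int(X-p_1\sqrt{w_0})^2\le\|u_1-u_0\|_K^2\le\Delta_0. \tag{7}$$

*Step 2.* For $y>0$, weighted AM–GM gives $\beta y^{2/\beta}+2(1-\beta)y\ge(2-\beta)y^2$. Equivalently,
$$\beta y^{2/\beta}+1-\beta-y^2\ge(1-\beta)(y-1)^2 .$$
Take $y=\sqrt{w_1/w_0}$, which equals $(v_0/w_0)^{\beta/2}$ by (6), and multiply by $w_0$:
$$\beta v_0+(1-\beta)w_0-w_1\ge(1-\beta)(\sqrt{w_1}-\sqrt{w_0})^2 .$$
Multiply by $p_1^2$ and integrate. Since $\beta v_0+(1-\beta)w_0$ is admissible, the left side integrates to at most $E_1-F_1$. Hence
$$\int(Y-p_1\sqrt{w_0})^2\le\frac{\Delta_1}{1-\beta}. \tag{8}$$
By (7), (8), the triangle inequality and Cauchy–Schwarz,
$$J\le\Big(\sqrt{\Delta_0}+\sqrt{\tfrac{\Delta_1}{1-\beta}}\Big)^2\le\frac{2-\beta}{1-\beta}(\Delta_0+\Delta_1). \tag{9}$$

*Step 3.* Let $\gamma=\beta/(2+3\beta)\in(0,1/5)$, and put
$$Z=X^{4\gamma}Y^{2-4\gamma},\qquad Z'=X^{2-4\gamma}Y^{4\gamma}.$$
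We have $v_1=w_1^{-1/\beta}/p_1$ and $1-2\gamma-2\gamma/\beta=\gamma$. Therefore
$$Z=p_1^2v_1^{2\gamma}w_1^{1-2\gamma}=(p_1^2)^{1-\gamma}w_1^{\gamma}\le(1-\gamma)p_1^2+\gamma w_1 .$$
Since $\int p_1^2\le E_1$ and $\int w_1\le1$,
$$\int Z\le E_1-\gamma(E_1-1).$$
On the other hand, $Z+Z'\ge2XY$, and AM–GM gives $\int Z'\le(1-2\gamma)E_1+2\gamma F_1\le E_1$. As $2\int XY=E_1+F_1-J$,
$$\int Z\ge F_1-J=E_1-\Delta_1-J .$$
Combining the two bounds with (9) yields
$$\gamma(E_1-1)\le\Delta_1+J\le\frac{3-2\beta}{1-\beta}(E_0-E_2).$$
Finally, $(2+3\beta)(3-2\beta)\le8$ and $1\le E_2\le E_1$. So $3\kappa(E_2-1)\le E_0-E_2$, which is the claim. ∎

**Proof of Theorem 3.1.** Rescale each $\xi_t$ so that $1\le\xi_t\le e^\tau$. Define
$$u_0=q_0/\inf q_0,\qquad u_{t+1}=\xi_t\Phi(u_t).$$
Since $\Phi$ is homogeneous, $q_t=u_t/\int u_t$. Since $u_0\ge1$ and $\xi_t\ge1$, Lemma A.2 shows that every $u_t$ is in $\mathcal C$. By (5), $q_t\le u_t$.

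From $\Phi u_t\le u_{t+1}\le e^\tau\Phi u_t$ we get $u_{t+2}\le e^{2\tau}\Phi^2u_t$. The energy $E$ is increasing on nonnegative functions. Put $a_t=E(u_t)-1\ge0$. Lemma A.3 gives
$$1+a_{t+2}\le e^{4\tau}\Big(1+\frac{a_t}{1+3\kappa}\Big).$$
For $\tau\le\kappa/4$ and $\kappa\le1/96$, we have $e^{4\tau}\le1+5\tau\le(1-\kappa)(1+3\kappa)$. Thus $a_{t+2}\le(1-\kappa)a_t+5\tau$. Also $E(u_0)\le\rho_0^2$ and $E(u_1)\le e^{2\tau}E(u_0)\le2\rho_0^2$. It follows that
$$a_t\le2\rho_0^2(1-\kappa)^{\lfloor t/2\rfloor}+5\tau/\kappa\le B_t-2\tau .$$

For the reached states, Jensen's inequality and (5) give
$$D(Kq_t)\le\log\int(Kq_t)^2\le\log E(u_t)\le B_t .$$

For the goals, let $b=2/(1+\beta)>1$. Hölder's inequality and $u_t\in\mathcal C$ give
$$\int(\Phi u_t)^b=\int\big(u_t^{-\beta}(Ku_t)^2\big)^{\frac1{1+\beta}}\big(1/u_t\big)^{\frac\beta{1+\beta}}\le E(u_t)^{\frac1{1+\beta}} .$$
Since $q_{t+1}\le e^\tau\Phi u_t$, Jensen's inequality yields
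$$D(q_{t+1})\le\frac1{b-1}\log\int q_{t+1}^b\le\frac{2\tau+\log E(u_t)}{1-\beta}\le\frac{B_t}{1-\beta}.\qquad∎$$

**Proof of Proposition 3.2.** Define $u_t$ as above with $\xi_t=1$. By Lemma A.2, $E(u_t)$ is nonincreasing and $\sum_t\|u_{t+1}-u_t\|_K^2\le E(u_0)$. Here $\|\cdot\|_K$ is a norm on a finite-dimensional space. So $(u_t)$ is bounded and $u_{t+1}-u_t\to0$.

The bound $\int1/u_t\le1$ keeps every coordinate away from zero. Each limit point is therefore a positive fixed point of $\Phi$, that is, $Ku=u^2$. Evaluating this equation at a maximum and at a minimum gives $\max u\le1\le\min u$. Hence $u_t\to1$. ∎

### A.2 Proof of Theorem 4.1

**Contraction.** Assume $\beta\le\min\{1,2s\}$. If $s>\beta$, we may lower $s$ to $\beta$ without changing $\theta$. So assume $s\le\beta$, which gives $\theta=1+\beta-2s\in[1-s,1]$.

Rescale $q=q_t$ so that $\inf q=1$ and $\sup q=1+r$. The operator $K_t-sI$ preserves nonnegativity and maps $1$ to $1-s$. Hence
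$$sq+(1-s)\le K_tq\le sq+(1-s)(1+r).$$
The function $y\mapsto y^{-\beta}\big(sy+(1-s)(1+r)\big)$ is convex in $\log y$. Its maximum on $[1,1+r]$ is therefore at an endpoint, and
$$q^{-\beta}K_tq\le\max\{1+(1-s)r,\ (1+r)^{1-\beta}\}=1+(1-s)r. \tag{10}$$
At a point where $q=1+z$, with $0\le z\le r$, we claim that
$$q^{-\beta}K_tq\ \ge\ \frac{1+sz}{(1+z)^\beta}\ \ge\ \frac{1+(1-s)z}{1+\theta z}\ \ge\ \frac{1+(1-s)r}{1+\theta r}. \tag{11}$$
Together, (10) and (11) prove (4). The first inequality in (11) is the lower bound on $K_tq$. The third holds because $\theta\ge1-s$.

For the second, put $\phi(c)=\log(1+cz)$. We must show that
$$\psi(\beta):=\phi(1+\beta-2s)+\phi(s)-\phi(1-s)-\beta\phi(1)\ge0 .$$
Since $\psi$ is concave, it suffices to check the endpoints of $[s,\min\{1,2s\}]$.

- At $\beta=s$, concavity and $\phi(0)=0$ give $\phi(s)\ge s\phi(1)$.
- At $\beta=1\le2s$, the numbers $s$ and $2-2s$ lie in $[1-s,1]$ and have the same sum as its endpoints. Concavity gives $\phi(s)+\phi(2-2s)\ge\phi(1-s)+\phi(1)$.
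- At $\beta=2s<1$, we need $\phi(1-s)-\phi(s)\le(1-2s)\phi(1)$. The derivative $\phi'$ is convex, so its average on $[s,1-s]$ is at most its average on the concentric interval $[0,1]$. This inequality is strict if $z>0$.

**The boundary case.** Under the theorem's condition, $\theta<1$ unless $\beta=2s<1$. In that case, let
$$M(r)=\frac{1+(1-s)r}{\min_{0\le z\le r}(1+sz)(1+z)^{-\beta}} .$$
This function is continuous, and $r_t=\rho(q_t)-1$ satisfies $1+r_{t+1}\le M(r_t)$. For $r>0$, the second inequality of (11) is strict when $z>0$, and the third is strict when $z=0$. Thus $M(r)<1+r$. The nonincreasing sequence $r_t$ has a limit $r_*$ with $1+r_*\le M(r_*)$, so $r_*=0$.

**Necessity and sharpness.** On two states, let the policy reach its goal with probability $s$ and the other state otherwise. The log-ratio $x=\log(q(1)/q(2))$ evolves by
$$x\mapsto h(x)-\beta x,\qquad h(x)=\log\frac{se^x+1-s}{(1-s)e^x+s}.$$
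The function $h$ is bounded, and $h'(0)=2s-1$.

- If $\beta>1$, then $|x_t|\to\infty$ whenever $|x_0|$ is large enough.
- If $2s<\beta\le1$, then $h(x)$ has the sign opposite to $x$, so a nonzero orbit never hits zero. The derivative of the map at zero has modulus $1+\beta-2s>1$, so the orbit cannot converge to zero.
- If $(\beta,s)=(1,1/2)$, the map is $x\mapsto-x$.

Finally, $\rho-1=e^{|x|}-1$. As $x\to0$, this policy multiplies $\rho-1$ by a factor tending to $|1+\beta-2s|$. For the perfect policy, the factor tends to $1-\beta$. So $\theta$ cannot be lowered. ∎

### A.3 Proof of Theorem 4.3

Put $\sigma=2s-1$ and $\zeta=(1-\theta)\sqrt\varepsilon/6$, where $\theta<1$ is given by (4). Let
$$p_t=K_tq_t,\qquad W_t(y)=\Big(\frac{\lambda}{\max\{q_t(y),\lambda\}}\Big)^\beta\le1,\qquad \hat Z_t=\sum_y\hat p_t(y)W_t(y).$$
Then $q_{t+1}=\hat p_tW_t/\hat Z_t$.

**Concentration.** The vector $p_t-sq_t$ is nonnegative and has mass $1-s$. Also, $\sum_yq_t(y)W_t(y)\le\lambda^\beta\sum_{y:q_t(y)>0}q_t(y)^{1-\beta}\le(n\lambda)^\beta\le\sigma/2$. Hence
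$$\sum_yp_t(y)W_t(y)\le s\sigma/2+1-s\le s(1-\sigma/2).$$
Given the past, the $N$ reached states are independent with law $p_t$. Consider the following events.

1. $\hat Z_t\le s(1-\sigma/4)$. By Hoeffding's inequality, this fails with probability at most $e^{-N\sigma^2/32}$.
2. $\hat p_t(y)\ge(1-\sigma/8)p_t(y)$ whenever $p_t(y)\ge\eta\lambda$. By Chernoff's bound, this fails for a given $y$ with probability at most $e^{-N\eta\lambda\sigma^2/128}$.
3. $|\hat p_t(y)/p_t(y)-1|\le\zeta$ whenever $p_t(y)\ge\lambda$. This fails for a given $y$ with probability at most $2e^{-N\lambda\zeta^2/3}$.

For $C$ large enough, a union bound shows that all these events hold for all $t<T$ with probability at least $1-\delta$. Assume that they do.

**Discovery.** Let $\mu=(1-\sigma/8)/(1-\sigma/4)>1$. Events 1 and 2 give
$$q_{t+1}(y)\ge\frac\mu s\,p_t(y)W_t(y)\qquad\text{whenever }p_t(y)\ge\eta\lambda. \tag{12}$$
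Call $y$ *settled* at time $t$ if $q_t(y)\ge\lambda$. A settled state has $p_t(y)\ge sq_t(y)\ge\eta\lambda$. By (12),
$$q_{t+1}(y)\ge\mu\,q_t(y)^{1-\beta}\lambda^\beta\ge\lambda,$$
so it stays settled.

Now let $x\to y$ be an edge with $x$ settled and $y$ unsettled. Then $W_t(y)=1$ and $p_t(y)\ge sq_t(y)+\eta\lambda$. By (12),
$$q_{t+1}(y)\ge\mu q_t(y)+\eta\lambda .$$
So $y$ settles within $L=1+\lceil\log(1/\eta)/\log\mu\rceil$ iterations. The state $x_0$ is settled at time zero. By induction on distance, every state is settled from time $t_0=dL$ onward.

**Equalization.** For $t_0\le t<T$, the floor is inactive, and balance gives $p_t\ge\lambda$ everywhere. Let $r_t=\rho(q_t)-1$, so that $r_{t_0}\le1/\lambda$. Event 3 and (4) give
$$1+r_{t+1}\le\frac{1+\zeta}{1-\zeta}(1+\theta r_t)\le(1+3\zeta)(1+\theta r_t).$$
By the choice of $\zeta$, this implies $r_{t+1}\le\frac{1+\theta}2r_t+\frac{1-\theta}2\sqrt\varepsilon$. Therefore
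$$r_t\le\frac1\lambda\Big(\frac{1+\theta}2\Big)^{t-t_0}+\sqrt\varepsilon .$$
For $C$ large enough, the right side is at most $2\sqrt\varepsilon$ throughout the stated range of $t$. Inequality (1) then gives $D(q_t)\le\varepsilon$. ∎

### A.4 Proof of Proposition 6.1

Fix $0<c<\min\{\nu_0,1-\beta\}$. For $a\ge1$, define
$$b(a)=\frac{1-c}{a^\beta-c},\qquad f(a)=a\,b(a)^\beta-ca-(1-c).$$
We have $f(1)=0$ and $f'(1)=1-c-\beta^2/(1-c)>0$. Also $f(a)/a\to-c$ as $a\to\infty$. So $f$ has a root $a>1$. With $b=b(a)\in(0,1)$,
$$1-c+cb=ba^\beta,\qquad 1-c+ca=ab^\beta. \tag{13}$$

On $n\ge3$ states, let $u=(a,b,1,\dots,1)$ and let $m$ be its mean. Define $\nu\in(0,1)$ by $\nu/(1-\nu)=mc/(1-c)$. As $n\to\infty$, we have $m\to1$ and $\nu\to c$. Choose $n$ so that $\nu<\nu_0$.

Let $R$ exchange the first two states and fix the others, and put $K=(1-\nu)\Pi+\nu R$. This policy is symmetric and balanced, and its entries are positive. Its eigenvalues on mean-zero functions are $\pm\nu$. By the choice of $\nu$,
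$$Ku\ \propto\ (1-c+cb,\ 1-c+ca,\ 1,\dots,1).$$
Now (13) gives $u^{-\beta}Ku\propto(b,a,1,\dots,1)=Ru$. Since $K$ commutes with $R$, the next iteration returns to $u$, up to normalization. As $a\ne b$, the orbit has period two. ∎
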